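\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Exact Heat Kernel Sampling and Denoising Score Matching\\ on Riemannian Manifolds}
\author{Claude}
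\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Euclidean diffusion models are cheap to train because one Gaussian draw gives both an exact noisy sample and an unbiased regression target for the score. On a general Riemannian manifold, the sample is approximated by a geodesic random walk and the target by a short-time expansion of the heat kernel. Several Riemannian sampling algorithms simply assume an oracle for exact Brownian increments. We remove both approximations. On every complete manifold with Ricci curvature bounded below, we construct a walk with finitely many geodesic segments whose law at each time is \emph{exactly} the heat kernel. A segment ends when the normalized Jacobian of the exponential map falls below a uniform random number. The conditional mean of the walk's velocity is exactly $-\frac12$ times the score, which extends Tweedie's formula to curved spaces. The expected number of segments is controlled by the Ricci lower bound and the volume of balls, with no upper bound on curvature and no injectivity radius. A variant uses only local evaluations of the exponential map and its derivatives. It needs $O(1+\kappa d^2t)$ of them in expectation, in dimension $d$ at time $t$, when sectional curvatures lie in $[-\kappa,\kappa]$. The results extend to Riemannian Langevin diffusions.
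\end{abstract}

\section{Introduction}

Diffusion models are trained by denoising score matching \citep{vincent2011,song2021}. The method rests on two facts about a Brownian motion $X_t$ in $\bbR^d$ that starts from the data distribution and has density $p_t$.
\begin{enumerate}
\item \emph{Noising is exact.} A sample from $p_t$ is
\[
X_t=X_0+\sqrt t\,\xi,\qquad \xi\sim\mathcal N(0,I_d).
\]
\item \emph{The regression target is exact.} By Tweedie's formula \citep{efron2011},
\[
\nabla\log p_t(X_t)=\bbE\Big[\frac{X_0-X_t}{t}\,\Big|\,X_t\Big].
\]
\end{enumerate}

Rotations, subspaces, shapes and covariance matrices lie on curved spaces, and diffusion models for such data use Brownian motion on a Riemannian manifold \citep{bortoli2022,huang2022}. There both facts fail. The point $\exp_{X_0}(\sqrt t\,\xi)$ does not have law $p_t$, so one runs a geodesic random walk with many small steps. The natural target $\log_{X_t}(X_0)/t$, known as Varadhan's approximation, is biased. For a point mass on the circle it jumps at the antipode, while the true score is smooth. The alternatives are to expand the heat kernel in a series, which requires special structure \citep{lou2023}, or to differentiate the network inside the loss \citep{hyvarinen2005}.

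The first failure also limits the theory of sampling. The guarantees of \citet{li2023} and \citet{gatmiry2022} for the Riemannian Langevin algorithm assume exact Brownian increments. \citet{guan2025} isolate this assumption as an oracle for their proximal sampler, describe its exact implementation as infeasible in general, and turn to approximations. Heat-diffusion mechanisms for R\'enyi differential privacy \citep{chang2026} need the same primitive, and a small total variation error does not preserve a R\'enyi guarantee. We therefore ask:
\begin{center}
\emph{On a general manifold, can polynomially many geodesic steps produce an exact sample\\ from the heat kernel, together with an unbiased target for its score?}
\end{center}

\subsection{Our contribution}

The answer is yes. The construction is easiest to describe when $\Ric\ge0$. From the current point $x$, draw a standard Gaussian tangent vector $\xi$ and a uniform $U\in(0,1)$. Follow the curve $s\mapsto\exp_x(\sqrt s\,\xi)$ until it reaches the cut locus or
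\[
\big|\det \rmd\exp_x(\sqrt s\,\xi)\big|\le U .
\]
Then start again from the point reached. Let $Y_t$ be the position at time $t$, and let $(\tau,Z)$ be the time and place at which the current segment began. We prove that
\[
Y_t\sim p_t
\qquad\text{and}\qquad
\nabla\log p_t(Y_t)=\bbE\Big[\frac{\log_{Y_t}(Z)}{t-\tau}\,\Big|\,Y_t\Big].
\]
Thus Varadhan's approximation becomes exact once it is aimed at the start of the last segment. In $\bbR^d$ the walk never restarts, and we recover the two Euclidean facts.

Theorem~\ref{thm:sample} proves exactness under any Ricci lower bound, allows a Langevin drift, and bounds the number of segments. Theorem~\ref{thm:score} proves the score identity and gives an unbiased training loss with finite variance. Ending a segment requires solving one monotone scalar equation. Theorem~\ref{thm:local} removes this step and all use of the cut locus. Table~\ref{tab:compare} compares the resulting guarantees with earlier ones.

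\begin{table}[t]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\toprule
\textbf{Work} & \textbf{Structure} & \textbf{Error} & \textbf{Cost}\\
\midrule
\citet{xu2026} & compact, bounded geometry & $\varepsilon$ in TV & $\mathrm{poly}(d)\,t^2/\varepsilon^2$\\
\citet{mijatovic2020} & sphere & none & series evaluation\\
\citet{blanchet2020} & $\bbR^d$, uniformly elliptic & none & infinite mean\\
\citet{blanchet2026} & $\bbR^d$, uniformly elliptic & none & finite mean\\
\midrule
Theorem~\ref{thm:sample} & $\Ric\ge0$, volume ratio $\theta$ at radius $r_0$ & none & $O\big((1+td/r_0^2)/\theta\big)$\\
Theorem~\ref{thm:local} & $\Ric\ge-K_0$, conjugate radius $r_c$ & none & $O\big(1+t(d^3/r_c^2+d^2K_0)\big)$\\
Theorem~\ref{thm:local} & $|\mathrm{sec}|\le\kappa$ & none & $O(1+\kappa d^2t)$\\
\bottomrule
\end{tabular}
\caption{Simulating a diffusion up to time $t$. Our rows are for Brownian motion and have universal constants. They count expected segments (Theorem~\ref{thm:sample}) or expected local evaluations (Theorem~\ref{thm:local}).}
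\label{tab:compare}
\end{table}

\paragraph{Techniques.}
The parametrix method writes the heat kernel as a Gaussian in the geodesic distance plus a Volterra series of corrections \citep{mp1949}. Usually the corrections are estimated and discarded. We sample them. (i) We choose a Gaussian that is a subsolution of the heat equation, as in the comparison theorem of \citet{cheeger1981}, so that every correction is nonnegative. (ii) The probability flow \citep{song2021} of this Gaussian moves along geodesics, and the mass it loses can be read off from the Jacobian of the exponential map. Restarting the lost mass sums the series. (iii) The heat kernel is then a mixture of explicit Gaussians, and differentiating the mixture gives the score.

\subsection{Related works}

\paragraph{Diffusion and sampling on manifolds.}
\citet{cheng2022} bound the Wasserstein error of geodesic Euler--Maruyama schemes. \citet{xu2026} use a parametrix and its Volterra series to bound the total variation error of the geodesic random walk polynomially in $d$. They assume bounds on the diameter, the injectivity radius, and the curvature with two derivatives. In both works the cost is polynomial in $1/\varepsilon$. Exact Brownian increments are known on spheres \citep{mijatovic2020}, and \citet{lou2023} evaluate and sample heat kernels on symmetric spaces. Riemannian flow matching \citep{chen2024} avoids the heat kernel by choosing a different probability path. Our walk is a piecewise geodesic conditional path for the heat flow itself.

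\paragraph{Exact simulation.}
\citet{beskos2005} simulate diffusions with constant noise by rejection, and \citet{chen2026} use exact simulation for log-concave sampling. \citet{blanchet2020} treat general uniformly elliptic diffusions at infinite expected cost. \citet{blanchet2026} obtain finite expected cost when the coefficients and their derivatives up to a fixed order are bounded. These hypotheses concern the coefficients in coordinates, which a one-sided Ricci bound does not control. Our contribution relative to this line is the intrinsic hypothesis, the explicit cost and the score identity.

\paragraph{Related constructions.}
Monte Carlo methods based on a parametrix with a nonnegative remainder appear in \citet{ermakov1989}. \citet{bally2015} use the signed series to construct weighted unbiased estimators. Straight-line motion interrupted at a rate set by the potential is familiar from piecewise deterministic samplers \citep{bouchard2018}, which are designed to match a stationary law. Non-Brownian processes with Brownian marginals on the line were studied by \citet{hamza2007}.

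\section{Backgrounds}

\subsection{Geometry and notation}

Throughout, $(\cM,g)$ is a smooth, complete, connected $d$-dimensional Riemannian manifold without boundary, with distance $\rho$. For $v\in T_x\cM$ let
\[
J_x(v)=|\det \rmd\exp_x(v)|,
\]
and write $\partial_r$ for the radial derivative in $T_x\cM$. Let $D_x$ be the set of $v$ for which $s\mapsto\exp_x(sv)$ is minimizing on $[0,1+\epsilon]$ for some $\epsilon>0$. This set is open and star-shaped. The map $\exp_x$ sends it diffeomorphically onto the complement of the cut locus, which is a null set, and $\rho(x,\exp_xv)=|v|$ on $D_x$. The inverse map is $\log_x$. See \citet{chavel2006} for these facts and for the comparison theorems used below.

We write $a_+=\max(a,0)$, $\omega_d$ for the volume of the Euclidean unit ball, and $\chi_d$ for the law of the norm of a standard Gaussian in $\bbR^d$. The letter $C$ denotes universal constants. Constants $C_t$ may also depend on $t$, $d$ and the parameters in our assumptions.

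\subsection{Heat flow and Langevin diffusion on $\cM$}

Let $f$ be smooth and put $\mu=e^{-f}\vol$. The Langevin diffusion $X_t$ has generator
\[
\cL=\tfrac12\big(\Delta-\ip{\nabla f}{\nabla}\big)=\tfrac12\dv_\mu\nabla,
\qquad \dv_\mu V\coloneqq\dv V-\ip{\nabla f}{V}.
\]
Brownian motion is the case $f=0$. Let $P_t$ be the associated semigroup. We use the following standard facts \citep{grigoryan2009}. For $\varphi\in C_c^\infty(\cM)$, the function $P_t\varphi$ is smooth on $[0,\infty)\times\cM$, and
\begin{equation}\label{eq:semigroup}
\partial_tP_t\varphi=\cL P_t\varphi=P_t\cL\varphi,\qquad
\|P_t\varphi\|_\infty\le\|\varphi\|_\infty,\qquad
\|\nabla P_t\varphi\|_{L^2(\mu)}\le\|\nabla\varphi\|_{L^2(\mu)} .
\end{equation}
For any initial law and any $t>0$, $X_t$ has a smooth positive density $p_t$ with respect to $\vol$.

\section{Main Results}

We begin with the assumption under which the walk is defined.

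\begin{assumption}[Curvature and drift]\label{ass:main}
There are constants $K_0\in\bbR$ and $L\ge0$ such that:
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item $\Ric\ge-K_0\,g$.
\item $|\nabla f|\le\Lambda$ for some $L$-Lipschitz function $\Lambda:\cM\to[0,\infty)$.
\end{enumerate}
\end{assumption}

For Brownian motion take $\Lambda=L=0$. If $f$ is Lipschitz, take $\Lambda$ constant and $L=0$. We call this \emph{the Lipschitz case}, and it includes every smooth $f$ on a compact manifold. If $\|\nabla^2f\|\le L$, take $\Lambda=|\nabla f|$.

Put $K=K_0+3L$ and $\alpha_x=\Lambda(x)/\sqrt d$. Define the \emph{clock}
\[
T_x(\lambda)=\int_0^\lambda\frac{2y\,\rmd y}{1+\alpha_xy+Ky^2/3},
\]
with $T_x=\infty$ at and beyond the first positive zero of the denominator, if there is one. The integral is unbounded, so $T_x$ has an increasing inverse $\ell_x$ on $[0,\infty)$. It satisfies
\begin{equation}\label{eq:clock}
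(\ell_x^2)'=1+\alpha_x\ell_x+K\ell_x^2/3,\qquad \ell_x(0)=0 .
\end{equation}
For Brownian motion $\ell(s)^2=3(e^{Ks/3}-1)/K$, read as $s$ when $K=0$. Define the \emph{normalized Jacobian} and the \emph{survival function} by
\begin{align}
w_x(v)&=J_x(v)\,e^{-K_0|v|^2/6}\,\one\{v\in D_x\},\notag\\
S_x(\lambda,\xi)&=w_x(\lambda\xi)\,
\exp\Big(f(x)-f(\exp_x\lambda\xi)-\tfrac12L\lambda^2|\xi|^2-\tfrac12\alpha_x\lambda(|\xi|^2+d)\Big).\label{eq:S}
\end{align}
For Brownian motion $S_x(\lambda,\xi)=w_x(\lambda\xi)$. Lemma~\ref{lem:segment} shows that $S_x$ is nonincreasing in $\lambda$.

\begin{algorithm}[t]
\caption{Geodesic walk with Jacobian restarts}
\label{alg:walk}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a starting point $Y_0$ and a time $t>0$. Set $Z_0=Y_0$ and $\tau_0=0$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw a standard Gaussian $\xi_k\in T_{Z_k}\cM$ and an independent $U_k\sim\mathrm{Unif}(0,1)$.
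\STATE $\lambda_k\gets\inf\{\lambda>0:S_{Z_k}(\lambda,\xi_k)\le U_k\}$; \quad $\tau_{k+1}\gets\tau_k+T_{Z_k}(\lambda_k)$. \quad (Both may be infinite.)
\IF{$\tau_{k+1}>t$}
\RETURN $Y_t=\exp_{Z_k}\big(\ell_{Z_k}(t-\tau_k)\,\xi_k\big)$
\ENDIF
\STATE $Z_{k+1}\gets\exp_{Z_k}(\lambda_k\xi_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Running Algorithm~\ref{alg:walk} with the same randomness for all $t$ defines a continuous, piecewise geodesic path $(Y_t)$. Let $\dot Y_t$ be its velocity and let $N_t=\#\{k\ge0:\tau_k<t\}$ count its segments. To bound $N_t$ we ask that balls not be too small.

\begin{assumption}[Volume]\label{ass:volume}
There are $r_0,\theta>0$ such that, for every $x\in\cM$,
\[
\int_{\rho(x,y)\le r_0}e^{-K_0\rho(x,y)^2/6}\,\vol(\rmd y)\ \ge\ \theta\,\omega_dr_0^d .
\]
\end{assumption}

Equivalently, $w_x$ has average at least $\theta$ over the ball of radius $r_0$ in $T_x\cM$. The time scale $h(x)$ of a segment is defined by
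\begin{equation}\label{eq:h}
\frac1{h(x)}=64\Big(\frac d{r_0^2}+K_++dL+d\Lambda(x)^2\Big).
\end{equation}

\begin{theorem}[Exact sampling]\label{thm:sample}
Let Assumption~\ref{ass:main} hold and let $Y_0$ have the law of $X_0$. For every $t>0$, Algorithm~\ref{alg:walk} stops almost surely and $Y_t$ has the law of $X_t$. If Assumption~\ref{ass:volume} also holds, then
\[
\bbE N_t\le\frac4\theta\bigg(1+128\int_0^t\Big(\frac d{r_0^2}+K_++dL+d\,\bbE\Lambda(X_s)^2\Big)\rmd s\bigg).
\]
\end{theorem}

The next proposition expresses $r_0$ in familiar terms. Call $b>0$ \emph{admissible} if, for all $x$ and all $0<|v|\le b$,
\[
J_x(v)>0\qquad\text{and}\qquad-\partial_r\log\big(J_x(v)e^{-K_0|v|^2/6}\big)\le1/b .
\]

\begin{proposition}\label{prop:radius}
Assume \textup{(A1)}.
\begin{enumerate}[label=(\alph*)]
\item If no geodesic shorter than $r_c<\infty$ contains a pair of conjugate points, then $b$ given by $1/b=12d/r_c+3\sqrt{d(K_0)_+}$ is admissible.
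\item If $|\mathrm{sec}|\le\kappa$ with $\kappa>0$, and $\Ric\le K_1g$, then $b$ given by $1/b^2=K_0+K_1+\kappa\sqrt d$ is admissible.
\item If $b$ is admissible and the injectivity radius is at least $\iota>0$, put $r_0=\frac12\min(b,\iota)$. Then $1-w_x(v)\le|v|/(2r_0)$ for all $x,v$, and Assumption~\ref{ass:volume} holds with $\theta=\frac12$.
\end{enumerate}
\end{proposition}

A positive injectivity radius always gives an admissible $b$, by part (a) with $r_c=\iota$.

We turn to the score. Let $(\tau,Z,\xi,U)$ be the variables of the segment in progress at time $t$, and let $a=t-\tau$ be its age. Then
\[
-2\dot Y_t=\frac{2\ell_Z'(a)}{\ell_Z(a)}\,\log_{Y_t}(Z).
\]
We parametrize a score model as $V-\nabla f$, so the ideal vector field is $V_t^\star=\nabla\log p_t+\nabla f$.

\begin{theorem}[Exact denoising]\label{thm:score}
Let Assumptions~\ref{ass:main} and~\ref{ass:volume} hold, let $Y_0$ have the law of $X_0$, and let $\Lambda(Y_0)$ have finite moments of all orders.
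\begin{enumerate}[label=(\alph*)]
\item For almost every $t>0$, $|\dot Y_t|$ is integrable and
\begin{equation}\label{eq:tweedie}
V_t^\star(Y_t)=-2\,\bbE[\dot Y_t\mid Y_t].
\end{equation}
If the injectivity radius is positive, this holds for every $t>0$.
\item Consider the Lipschitz case, with $r_0,\theta$ from Proposition~\ref{prop:radius}(c), and let $t\le h$. For a $C^1$ vector field $V$ with $|V|\le B$ and $\|\nabla V\|_{\mathrm{op}}\le B'$, put
\[
\widehat R(V)=|V(Y_t)|^2+4\ip{V(Y_t)}{\dot Y_t}-4\ell'(a)\ip{V(Z)}{\xi}\,\one\{S_Z(\ell(a),-\xi)>U\}.
\]
Then
\[
\bbE\widehat R(V)=\int\big(|V-V_t^\star|^2-|V_t^\star|^2\big)\,p_t\,\rmd\vol,
\qquad
\bbE\widehat R(V)^2\le C\Big(B^4+d^2B'^2+\frac{\sqrt d\,B^2}{t}\Big).
\]
\end{enumerate}
\end{theorem}

So $\widehat R(V)$ is an unbiased estimate of the $L^2$ score error, up to a term that does not depend on $V$. It uses two values of $V$ and no derivative. Its last term has mean zero and cancels the large velocity of a very young segment. The restriction $t\le h$ loses nothing: for larger $t$, first sample $X_{t-h}$ by Theorem~\ref{thm:sample} and use it as the starting point.

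Our last result needs neither root finding nor the cut locus. A \emph{local evaluation} at $(x,v)$ returns $\exp_xv$, together with the values and radial derivatives of $J_x$ and $f\circ\exp_x$ at $v$. As usual in exact simulation, we assume exact real arithmetic, including the explicit function $T$ and its inverse, and exact uniform and Gaussian draws.

\begin{theorem}[Finitely many local evaluations]\label{thm:local}
Let Assumption~\ref{ass:main} hold in the Lipschitz case with $K_0\ge0$. Let $b$ be admissible and put $1/h=64(d/b^2+K_0+d\Lambda^2)$. The sampler of Appendix~\ref{app:local} returns a point $Y_t$ with exactly the law of $X_t$. It makes at most $1+24\lceil t/h\rceil$ local evaluations in expectation, all with $|v|\le b$. For $t\le h$ it also returns an integrable tangent vector $W$ such that \eqref{eq:tweedie} holds with $W$ in place of $\dot Y_t$.
\end{theorem}

\paragraph{Iteration complexity.}
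Take $f=0$. Theorem~\ref{thm:local} and Proposition~\ref{prop:radius} give the last two rows of Table~\ref{tab:compare}. By the Markov property, successive calls give exact Brownian skeletons. This implements the Brownian increment oracle of \citet{guan2025}. Theorem~\ref{thm:sample} also covers metrics with no uniform regularity. Suppose $\Ric\ge0$ and every ball has at least $\theta$ times its Euclidean volume. Letting $r_0\to\infty$ gives $\bbE N_t\le4/\theta$ for all $t$ and $d$, however large the curvature is.

\paragraph{Possible improvements.}
We do not claim that the cost is optimal among all samplers. For Algorithm~\ref{alg:walk} with $f=0$, the expansion $J_x(v)=1-\frac16\Ric(v,v)+O(|v|^3)$ gives $\bbP(\tau_1\le t)=\frac t6(\mathrm{Scal}(x)+dK_0)+o(t)$. So the initial restart rate can have order $\kappa d^2$. A subsolution adapted to the full Ricci tensor might lower it.

\section{Proof Outline}

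We first study one segment. Fix its starting point $x$ and drop the subscript from $\ell,T,\alpha,S$. Let $\gamma(s)=\exp_x(\ell(s)\xi)$, and let $\sigma$ be the duration of the segment. Assumption~\ref{ass:main} is in force throughout.

\paragraph{Step I. Identifying the law of a surviving segment.}
Define
\begin{equation}\label{eq:G}
G(\lambda,r)=(2\pi\lambda^2)^{-d/2}\exp\Big(-\frac{r^2}2\Big(\frac1{\lambda^2}+\frac\alpha\lambda+\frac K3\Big)-\frac{\alpha\lambda d}2\Big),
\qquad
q_s(y)=e^{f(x)}G\big(\ell(s),\rho(x,y)\big).
\end{equation}
The survival function cancels the Jacobian of the exponential map, which leaves a function of the distance alone. The clock is chosen so that the segment follows the probability flow of this function.

\begin{lemma}\label{lem:segment}
The function $\lambda\mapsto S(\lambda,\xi)$ is nonincreasing and right-continuous, with $S(0,\xi)=1$. For $s>0$, the sub-probability measure $\bbP(\sigma>s,\ \gamma(s)\in\cdot)$ has density $q_s$ with respect to $\mu$. On $\{\sigma>s\}$,
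\[
\dot\gamma(s)=-\tfrac12\nabla\log q_s(\gamma(s)).
\]
\end{lemma}

\paragraph{Step II. Showing that a segment makes no error.}
For a test function $u(s,y)$, the fundamental theorem of calculus and Lemma~\ref{lem:segment} give
\begin{equation}\label{eq:change}
\bbE\,u\big(\sigma\wedge t,\gamma(\sigma\wedge t)\big)-u(0,x)
=\int_0^t\!\!\int\Big(q_s\,\partial_su-\tfrac12\ip{\nabla q_s}{\nabla u}\Big)\rmd\mu\,\rmd s,
\end{equation}
whenever both terms on the right are absolutely integrable. The function $q_s$ is Lipschitz across the cut locus, so we may integrate by parts once. The integrand becomes $q_s(\partial_s+\cL)u$.

\begin{lemma}\label{lem:martingale}
For $\varphi\in C_c^\infty(\cM)$ and $u(s,\cdot)=P_{t-s}\varphi$, we have $\bbE\,u(\sigma\wedge t,\gamma(\sigma\wedge t))=u(0,x)$.
\end{lemma}

\paragraph{Step III. Counting segments.}
Call a segment \emph{good} if $\sigma>h(x)$ and $|\xi|^2\le2d$.

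\begin{lemma}\label{lem:good}
If the inequality of Assumption~\ref{ass:volume} holds at $x$, the segment is good with probability at least $\theta/4$. On a good segment, $1/h(x)\le2/h(\gamma(s))$ for all $s\le h(x)$.
\end{lemma}

Applying \eqref{eq:change} to a Lyapunov function shows that the walk cannot escape to infinity in finite time.

\begin{lemma}\label{lem:finite}
Almost surely, only finitely many $\tau_k$ lie in $[0,t]$. Under the hypotheses of Theorem~\ref{thm:score}, $\bbE\sum_{k:\tau_k<t}(1+\Lambda(Z_k))^p<\infty$ for every $p\ge0$.
\end{lemma}

\paragraph{Step IV. Controlling young segments.}
The speed of a segment of age $a$ has order $\sqrt{d/a}$. To make the velocity integrable at a given $t$, we show that restarts do not concentrate just before $t$.

\begin{lemma}\label{lem:young}
Assume the hypotheses of Theorem~\ref{thm:score}, with $r_0,\theta$ from Proposition~\ref{prop:radius}(c). Then
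\begin{equation}\label{eq:kill}
1-S_x(\lambda,\xi)\le\lambda\,h(x)^{-1/2}\,(1+|\xi|^2/d),
\end{equation}
and $I(t)\coloneqq\bbE\sum_{k:\tau_k<t}(t-\tau_k)^{-1/2}$ is finite for every $t>0$. In the Lipschitz case, $I(t)\le C\sqrt{d/t}$ for $t\le h$.
\end{lemma}

\paragraph{Step V. Localizing in the tangent space.}
For Theorem~\ref{thm:local} we work on the ball of radius $b$ in $T_x\cM$, with the pulled-back metric. The radial coordinate is smooth there away from the origin, whatever the injectivity radius of $\cM$. We subtract from $G$ its value on the boundary. Repeating Step II expresses $u(0,x)$ as the integral of $u$ against an explicit probability measure, which we sample by rejection.

\section{Examples}

\paragraph{The circle.}
On $\bbR/2\pi\mathbb Z$ with $f=0$ and $K_0=0$, Lemma~\ref{lem:martingale} can be checked by hand. A segment from $0$ ends at the antipode at time $\sigma=\pi^2/\xi^2$. This is the law of the time $H$ at which a real Brownian motion $\beta$ first hits $\pi$. For $\varphi(y)=\cos ny$, the strong Markov property and the reflection principle give
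\[
\bbE\big[P_{t-\sigma}\varphi(\pi);\,\sigma\le t\big]=\bbE[\varphi(\beta_t);\,H\le t]=\bbE[\varphi(\beta_t);\,|\beta_t|>\pi].
\]
Surviving segments contribute $\bbE[\varphi(\beta_t);|\beta_t|<\pi]$, and the sum is $P_t\varphi(0)$.

\paragraph{Spheres and hyperbolic spaces.}
On the unit sphere take $K_0=-(d-1)$, and on hyperbolic space take $K_0=d-1$. With $r=|v|$, the normalized Jacobians are
\[
\Big(\frac{\sin r}{r}\,e^{r^2/6}\Big)^{d-1}\one\{r<\pi\}
\qquad\text{and}\qquad
\Big(\frac{\sinh r}{r}\,e^{-r^2/6}\Big)^{d-1}.
\]
As on any Einstein manifold, we may take $K_0+K_1=0$ in Proposition~\ref{prop:radius}(b). Hence $\bbE N_t=O(1+td^{3/2})$ in both cases.

\section{Conclusion}

Under a Ricci lower bound, a geodesic random walk with suitably chosen random durations has exactly the marginals of Brownian motion or of a Langevin diffusion. Its last segment supplies an unbiased denoising target. Three questions are not addressed here.
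\begin{itemize}
\item \emph{Lower bounds.} How many local evaluations does every exact sampler need?
\item \emph{Conditioned sampling.} The proximal sampler of \citet{guan2025} has a second oracle, for the heat kernel tilted by the target density. We have not implemented that oracle, or Brownian bridges.
\item \emph{Inexact geometry.} Our results assume exact evaluation of the exponential map and its Jacobian. Their stability under numerical integration remains to be quantified.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Bally and Kohatsu-Higa(2015)]{bally2015} V. Bally and A. Kohatsu-Higa. A probabilistic interpretation of the parametrix method. \emph{Ann. Appl. Probab.}, 25, 2015.
\bibitem[Beskos and Roberts(2005)]{beskos2005} A. Beskos and G. O. Roberts. Exact simulation of diffusions. \emph{Ann. Appl. Probab.}, 15, 2005.
\bibitem[Blanchet et~al.(2026)]{blanchet2026} J. Blanchet, J. Jin, and H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330, 2026.
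\bibitem[Blanchet and Zhang(2020)]{blanchet2020} J. Blanchet and F. Zhang. Exact simulation for multivariate It\^o diffusions. \emph{Adv. Appl. Probab.}, 52, 2020.
\bibitem[Bouchard-C\^ot\'e et~al.(2018)]{bouchard2018} A. Bouchard-C\^ot\'e, S. J. Vollmer, and A. Doucet. The bouncy particle sampler. \emph{J. Amer. Statist. Assoc.}, 113, 2018.
\bibitem[Brocks(1994)]{brocks1994} R. Brocks. Convexit\'e et courbure de Ricci. \emph{C. R. Acad. Sci. Paris}, 319, 1994.
\bibitem[Chang et~al.(2026)]{chang2026} X. Chang, Y. Jiang, C. Mostajeran, and Q. Hu. Geometric R\'enyi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761, 2026.
\bibitem[Chavel(2006)]{chavel2006} I. Chavel. \emph{Riemannian Geometry: A Modern Introduction}. Cambridge University Press, second edition, 2006.
\bibitem[Cheeger and Yau(1981)]{cheeger1981} J. Cheeger and S.-T. Yau. A lower bound for the heat kernel. \emph{Comm. Pure Appl. Math.}, 34, 1981.
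\bibitem[Chen et~al.(2026)]{chen2026} F. Chen, S. Chewi, A. Rakhlin, and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.
\bibitem[Chen and Lipman(2024)]{chen2024} R. T. Q. Chen and Y. Lipman. Flow matching on general geometries. In \emph{ICLR}, 2024.
\bibitem[Cheng et~al.(2022)]{cheng2022} X. Cheng, J. Zhang, and S. Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. In \emph{NeurIPS}, 2022.
\bibitem[Dai and Wei(1995)]{dai1995} X. Dai and G. Wei. A comparison-estimate of Toponogov type for Ricci curvature. \emph{Math. Ann.}, 303, 1995.
\bibitem[De~Bortoli et~al.(2022)]{bortoli2022} V. De Bortoli, E. Mathieu, M. Hutchinson, J. Thornton, Y. W. Teh, and A. Doucet. Riemannian score-based generative modelling. In \emph{NeurIPS}, 2022.
\bibitem[Efron(2011)]{efron2011} B. Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.}, 106, 2011.
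\bibitem[Ermakov et~al.(1989)]{ermakov1989} S. M. Ermakov, V. V. Nekrutkin, and A. S. Sipin. \emph{Random Processes for Classical Equations of Mathematical Physics}. Kluwer, 1989.
\bibitem[Gatmiry and Vempala(2022)]{gatmiry2022} K. Gatmiry and S. S. Vempala. Convergence of the Riemannian Langevin algorithm. arXiv:2204.10818, 2022.
\bibitem[Grigor'yan(2009)]{grigoryan2009} A. Grigor'yan. \emph{Heat Kernel and Analysis on Manifolds}. American Mathematical Society, 2009.
\bibitem[Guan et~al.(2025)]{guan2025} Y. Guan, K. Balasubramanian, and S. Ma. Riemannian proximal sampler for high-accuracy sampling on manifolds. arXiv:2502.07265, 2025.
\bibitem[Hamza and Klebaner(2007)]{hamza2007} K. Hamza and F. C. Klebaner. A family of non-Gaussian martingales with Gaussian marginals. \emph{J. Appl. Math. Stoch. Anal.}, 2007.
\bibitem[Huang et~al.(2022)]{huang2022} C.-W. Huang, M. Aghajohari, A. J. Bose, P. Panangaden, and A. Courville. Riemannian diffusion models. In \emph{NeurIPS}, 2022.
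\bibitem[Hyv\"arinen(2005)]{hyvarinen2005} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.}, 6, 2005.
\bibitem[Li and Erdogdu(2023)]{li2023} M. B. Li and M. A. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. \emph{Bernoulli}, 29, 2023.
\bibitem[Lou et~al.(2023)]{lou2023} A. Lou, M. Xu, and S. Ermon. Scaling Riemannian diffusion models. arXiv:2310.20030, 2023.
\bibitem[Mijatovi\'c et~al.(2020)]{mijatovic2020} A. Mijatovi\'c, V. Mramor, and G. Uribe Bravo. A note on the exact simulation of spherical Brownian motion. \emph{Statist. Probab. Lett.}, 165, 2020.
\bibitem[Minakshisundaram and Pleijel(1949)]{mp1949} S. Minakshisundaram and \AA. Pleijel. Some properties of the eigenfunctions of the Laplace-operator on Riemannian manifolds. \emph{Canad. J. Math.}, 1, 1949.
\bibitem[Song et~al.(2021)]{song2021} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.
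\bibitem[Vincent(2011)]{vincent2011} P. Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Comput.}, 23, 2011.
\bibitem[Xu et~al.(2026)]{xu2026} X. Xu, Z. Zhang, Y. Nakahira, G. Qu, and Y. Chi. Polynomial convergence of Riemannian diffusion models. arXiv:2601.02499, 2026.
\end{thebibliography}

\appendix

\section{Preliminaries}

\paragraph{Bishop's inequality.}
Under (A1), up to the first conjugate point, $\partial_r\log J_x$ is at most its value in the space of constant curvature $-K_0/(d-1)$ \citep[Section~III.4]{chavel2006}. Since $y\coth y\le1+y^2/3$, and $y\cot y\le1-y^2/3$ on $(0,\pi)$, this gives
\begin{equation}\label{eq:bishop}
\partial_r\log J_x(v)\le K_0|v|/3 .
\end{equation}
When $d=1$ we have $J_x\equiv1$ and $K_0\ge0$, so \eqref{eq:bishop} and Proposition~\ref{prop:radius}(a),(b) are immediate.

\begin{lemma}[The clock]\label{lem:clock}
For $0<s\le h(x)$,
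\begin{equation}\label{eq:short}
\ell_x(s)^2\le2s,\qquad \alpha_x\ell_x(s)\le1,\qquad \ell_x(s)\ell_x'(s)\le1,\qquad \ell_x'(s)\le\sqrt{2/s}.
\end{equation}
For $0<s\le t$,
\begin{equation}\label{eq:long}
\ell_x(s)\le C_t(1+\Lambda(x)),\qquad \ell_x'(s)\le C_t\big(s^{-1/2}+\Lambda(x)\big).
\end{equation}
\end{lemma}

\begin{proof}
While $\ell^2\le2h(x)$, \eqref{eq:h} gives $\alpha\ell\le\sqrt2/8$ and $K_+\ell^2\le1/32$. Then $(\ell^2)'\le2$ by \eqref{eq:clock}, which proves the first three bounds. In this range
\[
\ell'=\frac1{2\ell}+\frac\alpha2+\frac{K\ell}6
\]
is a decreasing function of $\ell$. So $\ell$ is concave and $\ell'(s)\le\ell(s)/s\le\sqrt{2/s}$.

For \eqref{eq:long}, apply Gr\"onwall's inequality to $(\ell^2)'\le1+\alpha^2+(1+|K|)\ell^2$. Comparison with $\alpha=0$ gives $\ell(s)\ge\sqrt s/C_t$. Insert both bounds in the formula for $\ell'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
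Put $n=d-1$. Along a unit-speed geodesic through $x$, use a parallel orthonormal frame of the normal space. Let $\mathsf R(r)$ be the curvature matrix, and let $\mathsf A$ solve $\mathsf A''+\mathsf R\mathsf A=0$ with $\mathsf A(0)=0$ and $\mathsf A'(0)=I$. Then $\det\mathsf A(r)=r^nJ(r)$ before the first conjugate point.

(a) An estimate of this kind is due to \citet{brocks1994}; see also \citet{dai1995}. We give a proof with explicit constants. Write $k=(K_0)_+$ and $\beta=4d/r_c+\sqrt{dk}$, so that $b=1/(3\beta)\le r_c/4$.

Let $\mathsf B$ solve the Jacobi equation with $\mathsf B(-r_c/2)=0$ and $\mathsf B'(-r_c/2)=I$. On $(-r_c/2,r_c/2)$ we have $z\coloneqq\det\mathsf B>0$, the matrix $\mathsf B'\mathsf B^{-1}$ is symmetric, and its trace $\psi=(\log z)'$ satisfies $\psi'+\psi^2/n\le k$. The function $-\psi(-r)$ satisfies the same inequality. Riccati comparison from each endpoint gives
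\[
|\psi(r)|\le\frac n{r_c/2-|r|}+\sqrt{nk}\le\beta\qquad(0\le r\le r_c/4).
\]
Let $\Sigma(r)=\int_0^r(\mathsf B^\top\mathsf B)^{-1}$. By the symmetry of $\mathsf B'\mathsf B^{-1}$, the matrix $\mathsf B(r)\Sigma(r)\mathsf B(0)^\top$ solves the Jacobi equation. It has the initial data of $\mathsf A$, so it equals $\mathsf A$. Hence $\det\Sigma=r^nJ/(z(r)z(0))$, while $\det\Sigma'=z(r)^{-2}$. The eigenvalues of $\Sigma^{-1}\Sigma'$ are positive. The AM--GM inequality, $e^y\ge1+y$ and \eqref{eq:bishop} give
\[
\tr(\Sigma^{-1}\Sigma')\ge\frac nr\Big(\frac{z(0)}{z(r)J}\Big)^{1/n}
\ge\frac nr-\frac1r\Big(\log\frac{z(r)}{z(0)}+\log J\Big)\ge\frac nr-\beta-\frac{kr}6 .
\]
Since $n/r+\partial_r\log J=\psi+\tr(\Sigma^{-1}\Sigma')$, for $r\le b$ we obtain
\[
-\partial_r\log J+K_0r/3\le2\beta+kr/2\le3\beta=1/b .
\]

(b) Here $K_0+K_1\ge0$, so $b\le\kappa^{-1/2}$. For $r\le b$, the Rauch and Hessian comparison theorems show that $\mathsf A$ is invertible and that the eigenvalues of $\mathsf A'\mathsf A^{-1}$ lie between $\sqrt\kappa\cot(\sqrt\kappa r)$ and $\sqrt\kappa\coth(\sqrt\kappa r)$. Thus $\mathsf E=\mathsf A'\mathsf A^{-1}-I/r$ has norm at most $\kappa r/2$. The Riccati equation gives $(r^2\tr\mathsf E)'=-r^2(\tr\mathsf R+\tr\mathsf E^2)$, and $\tr\mathsf E=\partial_r\log J$. Integrating,
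\[
-\partial_r\log J+\frac{K_0r}3\le\frac{(K_0+K_1)r}3+\frac{d\kappa^2r^3}{20}\le\frac1b .
\]

(c) If $|v|<2r_0$, then $v\in D_x$ and $w_x(v)\ge e^{-|v|/b}\ge1-|v|/(2r_0)$. For larger $|v|$ the bound is trivial. In particular $w_x\ge\frac12$ on the ball of radius $r_0$.
\end{proof}

\section{Exactness of one segment}

\begin{proof}[Proof of Lemma~\ref{lem:segment}]
By \eqref{eq:bishop}, $w_x$ is nonincreasing along rays in $D_x$. It vanishes from the cut point on, so it is right-continuous. By (A2), $|\nabla f(\exp_x\lambda\xi)|\le\Lambda(x)+L\lambda|\xi|$. The $\lambda$-derivative of the exponent in \eqref{eq:S} is therefore at most
\[
\Lambda(x)|\xi|-\tfrac12\alpha(|\xi|^2+d)=-\tfrac12\alpha\big(|\xi|-\sqrt d\big)^2\le0 .
\]
This proves the first claim. It also shows that
\begin{equation}\label{eq:survive}
\{\sigma>s\}=\{S(\ell(s),\xi)>U\}.
\end{equation}

Let $\phi_\lambda$ be the density of $\mathcal N(0,\lambda^2I)$ on $T_x\cM$, and put $j(v)=J_x(v)e^{f(x)-f(\exp_xv)}$. Since $K=K_0+3L$, the definitions \eqref{eq:S} and \eqref{eq:G} give
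\begin{equation}\label{eq:cancel}
\phi_\lambda(v)\,S(\lambda,v/\lambda)=G(\lambda,|v|)\,j(v)\,\one\{v\in D_x\}.
\end{equation}
By \eqref{eq:survive}, the left side with $\lambda=\ell(s)$ is the density of $v=\ell(s)\xi$ on $\{\sigma>s\}$. The map $\exp_x$ sends the measure $j\,\one_{D_x}\rmd v$ to $e^{f(x)}\mu$. This proves the second claim.

On $\{\sigma>s\}$ the point $\gamma(s)$ comes before the cut point. Writing $\rho=\rho(x,\cdot)$, we get $\dot\gamma=(\ell'/\ell)\rho\nabla\rho$. By \eqref{eq:G} and \eqref{eq:clock},
\[
\nabla\log q_s=-\Big(\frac1{\ell^2}+\frac\alpha\ell+\frac K3\Big)\rho\nabla\rho=-\frac{2\ell'}\ell\,\rho\nabla\rho .\qedhere
\]
\end{proof}

We record two consequences. First,
\begin{equation}\label{eq:L1}
\int q_s\,\rmd\mu\le1,\qquad \int|\nabla q_s|\,\rmd\mu=2\,\bbE\big[|\dot\gamma(s)|;\sigma>s\big]\le2\sqrt d\,\ell'(s).
\end{equation}
Second, direct differentiation gives
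\begin{equation}\label{eq:dG}
\partial_\lambda\log G(\lambda,r)=\Big(\frac{r^2}{\lambda^2}-d\Big)\Big(\frac1\lambda+\frac\alpha2\Big).
\end{equation}
The expression \eqref{eq:cancel} is dominated by $\phi_\lambda$, so we may differentiate its integral in $\lambda$. Using $\bbE|\xi|^2=d$, we find that $\sigma$ has the density
\begin{equation}\label{eq:density}
-\frac{\rmd}{\rmd s}\bbP(\sigma>s)=\ell'\Big(\frac1\ell+\frac\alpha2\Big)\,\bbE\big[(|\xi|^2-d)\,(1-S(\ell,\xi))\big]
\end{equation}
on $(0,\infty)$. In particular, for fixed $t>0$, almost surely no $\tau_k$ equals $t$.

\begin{proof}[Proof of Lemma~\ref{lem:martingale}]
The curve $\gamma$ is absolutely continuous, so
\[
u\big(\sigma\wedge t,\gamma(\sigma\wedge t)\big)-u(0,x)=\int_0^t\one\{\sigma>s\}\big(\partial_su+\ip{\nabla u}{\dot\gamma}\big)(s,\gamma(s))\,\rmd s .
\]
Taking expectations gives \eqref{eq:change}, once we check absolute integrability. By \eqref{eq:semigroup}, $\partial_su$ is bounded. On the unit ball around $x$, $\nabla u$ is bounded, and the bound \eqref{eq:L1} on $\nabla q_s$ is integrable in $s$. Outside this ball, \eqref{eq:G} shows that $|\nabla q_s|$ is bounded uniformly in $s\in(0,t]$. By \eqref{eq:L1}, its $L^2(\mu)$ norm there is at most a constant times $\sqrt{\ell'(s)}$. Cauchy--Schwarz and \eqref{eq:semigroup} finish the check.

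Now fix $s$. The function $q_s$ is Lipschitz, and both $q_s$ and $|\nabla q_s|$ are bounded and integrable. Let $\zeta_R=\min(1,(2-\rho(x,\cdot)/R)_+)$. By completeness, $\zeta_Rq_s$ is Lipschitz with compact support, so
\[
-\tfrac12\int\ip{\nabla(\zeta_Rq_s)}{\nabla u}\,\rmd\mu=\int\zeta_Rq_s\,\cL u\,\rmd\mu .
\]
The term containing $\nabla\zeta_R$ is at most $\|q_s\|_{L^2(\mu)}\|\nabla u\|_{L^2(\mu)}/R$. Letting $R\to\infty$, the inner integral in \eqref{eq:change} equals $\int q_s(\partial_s+\cL)u\,\rmd\mu=0$.
\end{proof}

\section{Number of segments}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Put $h=h(x)$, $\lambda=\ell(h)\le\sqrt{2h}$ and $r=\lambda|\xi|$. By Markov's inequality, the event $|\xi|^2\le2d$ has probability at least $\frac12$. On it, $r\le2\sqrt{hd}\le r_0/4$, and the exponent in \eqref{eq:S} is at least
\begin{equation}\label{eq:half}
-\Lambda(x)r-Lr^2-\tfrac32\alpha\lambda d\ \ge\ -\tfrac14-\tfrac1{16}-\tfrac{3\sqrt2}{16}\ >\ -\log2 .
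\end{equation}
Conditionally on this event, $\lambda\xi$ has a radial, nonincreasing density supported in the ball of radius $r_0$. Its norm is therefore stochastically smaller than that of a uniform point in this ball. Since $w_x$ is nonincreasing along rays, the conditional mean of $w_x(\lambda\xi)$ is at least $\theta$. By \eqref{eq:survive}, the segment is good with probability at least $\frac12\cdot\theta\cdot\frac12$.

For $y=\gamma(s)$ with $s\le h$ on a good segment, $L^2\rho(x,y)^2\le4L^2hd\le L/16$. Hence $\Lambda(x)^2\le2\Lambda(y)^2+L/8$, and $1/h(x)\le2/h(y)$ follows from \eqref{eq:h}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Condition on $Y_0=o$. Put $\Psi=1+\Lambda(o)^2+\rho(o,\cdot)^2$, and let $F=\Psi^m$ for an integer $m\ge1$.

\emph{Step 1: a Lyapunov inequality.}
In polar coordinates at $o$, the measure $\mu$ has radial density $\vartheta(r)=r^{d-1}J_oe^{-f}$ up to the cut point. By \eqref{eq:bishop} and (A2),
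\[
\frac{\vartheta'}\vartheta\le\frac{d-1}r+\Lambda(o)+\frac{Kr}3 .
\]
As a function of $r$, $F$ satisfies $F'=2mr\Psi^{m-1}\ge0$ and $F''\le4m^2\Psi^{m-1}$. Thus
\[
\tfrac12\big(F''+F'\vartheta'/\vartheta\big)\le c_mF,\qquad c_m=2m^2+m(d+K_+).
\]
Let $\psi\ge0$ be Lipschitz with compact support, and integrate by parts along each ray. The boundary term $-\frac12F'\psi\vartheta$ at the cut point is nonpositive. So
\[
-\tfrac12\int\ip{\nabla F}{\nabla\psi}\,\rmd\mu\le c_m\int F\psi\,\rmd\mu .
\]
This extends by cutoffs to $\psi=q_s$, for any starting point $x$. Indeed, $q_s$ and $|\nabla q_s|$ integrate every power of the distance, by Lemma~\ref{lem:segment} and the moments of $|\xi|$.

\emph{Step 2: the walk stays bounded.}
Identity \eqref{eq:change} holds for $u=e^{-c_ms}F$. The function $F$ is locally Lipschitz and smooth off a null set, $\gamma(s)$ has a density on $\{\sigma>s\}$, and integrability again follows from the moments of $|\xi|$. By Step 1, $e^{-c_m(\tau_k\wedge t)}F(Y_{\tau_k\wedge t})$ is a nonnegative supermartingale in $k$. Let $\Psi^*=\sup_{k:\tau_k\le t}\Psi(Z_k)$. The maximal inequality gives
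\begin{equation}\label{eq:max}
\bbP(\Psi^*>y\mid Y_0=o)\le e^{c_mt}\big(1+\Lambda(o)^2\big)^m y^{-m}.
\end{equation}

\emph{Step 3: conclusion.}
On any ball around $o$, the inequality of Assumption~\ref{ass:volume} holds with $r_0=1$ and some $\theta>0$, and $h$ is bounded below. Both facts follow from compactness. By Lemma~\ref{lem:good} and the conditional Borel--Cantelli lemma, almost surely only finitely many segments start in this ball by time $t$. By \eqref{eq:max}, almost surely all segments that start by time $t$ start in one ball of integer radius. This proves the first claim.

Under the hypotheses of Theorem~\ref{thm:score}, \eqref{eq:max} shows that $\Psi^*$ has all moments. Hence so does $\Lambda^*=\sup_{k:\tau_k\le t}\Lambda(Z_k)\le(1+L)\sqrt{\Psi^*}$. At most $C_t(1+\Lambda^*)^2$ good segments start before $t$. Lemma~\ref{lem:good} therefore gives
\[
\frac\theta4\,\bbE\sum_{k:\tau_k<t}(1+\Lambda(Z_k))^p
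\le\bbE\sum_{k:\tau_k<t}(1+\Lambda(Z_k))^p\,\one\{k\text{ is good}\}
\le C_t\,\bbE(1+\Lambda^*)^{p+2}<\infty .\qedhere
\]
\end{proof}

\section{Young segments}

\begin{proof}[Proof of Lemma~\ref{lem:young}]
Put $r=\lambda|\xi|$. Proposition~\ref{prop:radius}(c), (A2) and $\min(1,Lr^2)\le\sqrt L\,r$ give
\[
1-S_x(\lambda,\xi)\le\Big(\frac1{2r_0}+\Lambda(x)+\sqrt L\Big)r+\tfrac12\alpha_x\lambda(|\xi|^2+d).
\]
Now $|\xi|\le(|\xi|^2+d)/(2\sqrt d)$ and \eqref{eq:h} give \eqref{eq:kill}.

Insert \eqref{eq:kill} in \eqref{eq:density} and use $\mathrm{Var}(|\xi|^2)=2d$. The density of $\sigma$ at $s$ is at most
\[
C\,\ell_x'(s)\,(1+\alpha_x\ell_x(s))\sqrt{d/h(x)}\ \le\ A(x)\,s^{-1/2}\qquad(0<s\le t).
\]
By \eqref{eq:long} we may take $A(x)=C_t(1+\Lambda(x))^3$. Since $\int_0^as^{-1/2}(a-s)^{-1/2}\rmd s=\pi$, conditioning on the start of each segment gives
\[
I(t)\le t^{-1/2}+\pi\,\bbE\sum_{k:\tau_k<t}A(Z_k).
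\]
This is finite by Lemma~\ref{lem:finite}.

In the Lipschitz case with $t\le h$, \eqref{eq:short} allows $A=C\sqrt{d/h}$. Any good segment is then the last one, so $\bbE N_t\le4/\theta=8$. Hence $I(t)\le C\sqrt{d/t}$.
\end{proof}

\section{The local sampler}\label{app:local}

Assume the hypotheses of Theorem~\ref{thm:local}. Then $K=K_0\ge0$, and $\alpha,\ell,T,G$ do not depend on $x$. The bounds \eqref{eq:short} and \eqref{eq:half} apply with $r_0=b$. Let $\widetilde S$ be defined as in \eqref{eq:S}, but without the indicator of $D_x$. We use it only when $\lambda|\xi|\le b$. Since \eqref{eq:bishop} holds up to the first conjugate point, $\widetilde S$ is nonincreasing in $\lambda$ in this range. Identity \eqref{eq:cancel} also holds for it, without the indicator.

\paragraph{One round.}
Suppose the current point is $x$ and the remaining time is $a>0$. Put $\bar h=\min(a,h)$ and $\bar\lambda=\ell(\bar h)$. By \eqref{eq:short},
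\begin{equation}\label{eq:lbar}
\bar\lambda\sqrt d\le\tfrac{\sqrt2}8\min(b,1/\Lambda).
\end{equation}
Draw a uniform unit vector $e\in T_x\cM$ and choose one of four proposals with equal probability.
\begin{enumerate}
\item (\emph{Terminal.}) Draw $\chi\sim\chi_d$. Set $\lambda=\bar\lambda$ and $v=\lambda\chi e$. Accept with probability
\[
\one\{|v|<b\}\ \widetilde S(\lambda,\chi e)\Big(1-\frac{G(\lambda,b)}{G(\lambda,|v|)}\Big).
\]
\item Draw $\chi$ from the equal mixture of $\chi_d$ and $\chi_{d+2}$, and draw $\lambda\sim\mathrm{Unif}(0,\bar\lambda)$. Set $v=\lambda\chi e$. Accept with probability
\[
\one\{|v|<b\}\ \frac{2d\bar\lambda}{\chi^2+d}\,\big(-\partial_\lambda\widetilde S(\lambda,\chi e)\big).
\]
\item Draw $\chi\sim\chi_d$. Set $\lambda=b/\chi$ and $v=be$. Accept with probability $\one\{\lambda<\bar\lambda\}\,\widetilde S(\lambda,\chi e)$.
\item Draw $\chi\sim\chi_{d+2}$, and draw $v$ uniformly from the ball of radius $b$. Set $\lambda=b/\chi$. Accept with probability
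\[
\one\{\lambda<\bar\lambda\}\Big(1-\frac d{\chi^2}\Big)\Big(1+\frac{\alpha\lambda}2\Big)\,j(v)\,
\exp\Big(-\frac{Kb^2}6-\frac{\alpha\lambda(\chi^2+d)}2\Big).
\]
\end{enumerate}
Repeat with fresh draws until a proposal is accepted. Then move to $\exp_xv$ and subtract $T(\lambda)$ from the remaining time. The sampler runs rounds until no time remains. Each proposal needs at most one local evaluation, and one more is needed for $f(Y_0)$.

\begin{lemma}\label{lem:round}
The four acceptance probabilities lie in $[0,1]$, and each proposal is accepted with overall probability exactly $\frac14$. For every smooth solution $u$ of $(\partial_s+\cL)u=0$ on $[0,\bar h]\times\cM$, the accepted pair satisfies
\[
\bbE\,u\big(T(\lambda),\exp_xv\big)=u(0,x).
\]
The accepted proposal is terminal with probability at least $\frac16$.
\end{lemma}

\begin{proof}
\emph{Step 1: the acceptance probabilities.}
The claim is clear for types 1 and 3. For type 2, admissibility gives
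\begin{equation}\label{eq:hazard}
0\le-\partial_\lambda\widetilde S\le\chi\Big(\frac1b+\Lambda\Big)+\frac\alpha2(\chi^2+d)\le\frac{\chi^2+d}{2\sqrt d}\Big(\frac1b+2\Lambda\Big).
\end{equation}
By \eqref{eq:lbar}, its acceptance probability is at most $3\sqrt2/8<1$. For type 4, $\lambda<\bar\lambda$ implies $\chi>5\sqrt d$. Also $j(v)\le e^{Kb^2/6+\Lambda b}$ and $\Lambda b=\alpha\lambda\sqrt d\,\chi$. So the expression is nonnegative and at most $(1+\alpha\lambda/2)e^{-\alpha\lambda(\chi-\sqrt d)^2/2}\le1$.

\emph{Step 2: a mean value identity.}
Let $\mathcal B=\{|v|<b\}\subset T_x\cM$. Give its closure the metric $\exp_x^*g$ and the measure $\nu=j\,\rmd v$. Since $\exp_x$ is then a local isometry, the pull-back of $u$ solves the corresponding equation on $\mathcal B$. We denote it by $u$ as well. By Gauss's lemma, the gradient of $|v|$ is $\partial_r$.

For the analysis, consider the path $s\mapsto\ell(s)\xi$ in $\mathcal B$. Stop it when $\widetilde S\le U$, when it reaches $\partial\mathcal B$, or at time $\bar h$, whichever comes first. Write $G_s=G(\ell(s),|\cdot|)$ and $c(s)=G(\ell(s),b)$. As in \eqref{eq:change}, the expected change of $u$ along this path is
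\[
\int_0^{\bar h}\!\!\int_{\mathcal B}\Big(G_s\,\partial_su-\tfrac12\ip{\nabla G_s}{\nabla u}\Big)\rmd\nu\,\rmd s .
\]
Split $G_s=(G_s-c(s))+c(s)$. The first part vanishes on $\partial\mathcal B$, so by Green's formula it contributes zero. Since $c(0+)=0$, the second part contributes
\[
c(\bar h)\int_{\mathcal B}u(\bar h,\cdot)\,\rmd\nu-\int_0^{\bar h}c'(s)\int_{\mathcal B}u(s,\cdot)\,\rmd\nu\,\rmd s .
\]
Now write out the expected final value over the three ways of stopping, and rearrange:
\begin{align*}
u(0,x)={}&\int_{\mathcal B}\big(G(\bar\lambda,|v|)-G(\bar\lambda,b)\big)\,u(\bar h,v)\,\nu(\rmd v)\\
&+\int_0^{\bar\lambda}\bbE\Big[\one\{\lambda|\xi|<b\}\big(-\partial_\lambda\widetilde S(\lambda,\xi)\big)\,u(T(\lambda),\lambda\xi)\Big]\rmd\lambda\\
&+\bbE\Big[\one\{b/|\xi|<\bar\lambda\}\ \widetilde S(b/|\xi|,\xi)\ u\big(T(b/|\xi|),\,b\xi/|\xi|\big)\Big]\\
&+\int_0^{\bar\lambda}\partial_\lambda G(\lambda,b)\int_{\mathcal B}u(T(\lambda),v)\,\nu(\rmd v)\,\rmd\lambda .
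\end{align*}

\emph{Step 3: matching the proposals.}
The $i$th term is the mean of $u(T(\lambda),v)$ times the acceptance probability, under proposal $i$. For type 1 this is \eqref{eq:cancel}. For type 2, the mixture has density $(\chi^2+d)/(2d)$ relative to $\chi_d$. Type 3 is immediate. For type 4, the proposal has density $(2\pi)^{-d/2}b^{-d}\chi^{d+1}e^{-\chi^2/2}$ in $(\chi,v)$, and the claim follows from \eqref{eq:G}, \eqref{eq:dG} and $|\rmd\lambda|/\lambda=|\rmd\chi|/\chi$.

Taking $u\equiv1$ shows that the four mean acceptance probabilities sum to one. This gives the overall probability $\frac14$ and the stated identity.

\emph{Step 4: the terminal probability.}
This probability is the first term with $u\equiv1$. On the event $\chi^2\le2d$ we have $|v|\le b/4$, so $\widetilde S\ge\frac34\cdot\frac12$ by admissibility and \eqref{eq:half}. Also $b^2/\bar\lambda^2\ge32d$, so $G(\bar\lambda,b)/G(\bar\lambda,|v|)\le e^{-15d}$. The probability is at least $\frac12\cdot\frac38(1-e^{-15})>\frac16$.
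\end{proof}

\section{Proof of main results}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The algorithm stops almost surely by Lemma~\ref{lem:finite}. For $\varphi\in C_c^\infty(\cM)$, Lemma~\ref{lem:martingale} shows that $P_{t-\tau_k\wedge t}\,\varphi(Y_{\tau_k\wedge t})$ is a bounded martingale in $k$. It equals $\varphi(Y_t)$ for all large $k$. Hence $\bbE\varphi(Y_t)=\bbE P_t\varphi(Y_0)$. So $Y_t$ and $X_t$ have the same law, and in particular $X$ does not explode.

A good segment $k$ contains the time interval $[\tau_k,\tau_k+h(Z_k)]$. By Lemma~\ref{lem:good}, the integral of $2/h(Y_s)$ over this interval is at least $1$. Among good segments that start before $t$, these intervals are disjoint and at most one extends beyond $t$. Therefore
\[
\frac\theta4\,\bbE N_t\le\bbE\,\#\{k:\tau_k<t,\ k\text{ is good}\}\le1+2\int_0^t\bbE\frac1{h(Y_s)}\,\rmd s .
\]
Since $Y_s$ has the law of $X_s$, the bound follows from \eqref{eq:h}.
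\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
(a) By \eqref{eq:long} and Lemma~\ref{lem:finite},
\[
\bbE\int_0^t|\dot Y_s|\,\rmd s\le\sqrt d\ \bbE\sum_{k:\tau_k<t}\ell_{Z_k}(t)<\infty .
\]
So $|\dot Y_t|$ is integrable for almost every $t$. If the injectivity radius is positive, then \eqref{eq:long} and Lemmas~\ref{lem:finite} and~\ref{lem:young} give, for every $t>0$,
\begin{equation}\label{eq:speed}
\bbE|\dot Y_t|\le\sqrt d\ \bbE\sum_{k:\tau_k<t}\ell'_{Z_k}(t-\tau_k)<\infty .
\end{equation}

Fix $t$ with $\bbE|\dot Y_t|<\infty$, and let $V$ be a smooth vector field with compact support. Write $q^{(k)}$ for the function $q_{t-\tau_k}$ centered at $Z_k$. Split according to the segment in progress at time $t$, apply Lemma~\ref{lem:segment}, and integrate by parts:
\begin{align*}
\bbE\ip{V(Y_t)}{\dot Y_t}
&=-\frac12\sum_k\bbE\Big[\one\{\tau_k<t\}\int\ip V{\nabla q^{(k)}}\,\rmd\mu\Big]
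=\frac12\sum_k\bbE\Big[\one\{\tau_k<t\}\int q^{(k)}\dv_\mu V\,\rmd\mu\Big]\\
&=\frac12\,\bbE\,\dv_\mu V(Y_t)
=\frac12\int(\dv_\mu V)\,p_te^f\,\rmd\mu
=-\frac12\,\bbE\ip{V(Y_t)}{V_t^\star(Y_t)} .
\end{align*}
The fourth equality is Theorem~\ref{thm:sample}. Since $V$ is arbitrary, \eqref{eq:tweedie} follows.

(b) Put $a_k=t-\tau_k$. By \eqref{eq:survive}, the last term of $\widehat R(V)$ equals
\[
-4\sum_{k:\tau_k<t}\ell'(a_k)\ip{V(Z_k)}{\xi_k}\,
\one\Big\{U_k<\min_\pm S_{Z_k}(\ell(a_k),\pm\xi_k)\Big\}.
\]
This sum is absolutely integrable by \eqref{eq:speed}, and its $k$th term is odd in $\xi_k$. So it has mean zero. By part (a), $\bbE\widehat R(V)=\bbE[(|V|^2-2\ip V{V_t^\star})(Y_t)]$, as claimed.

For the second moment, write $\widehat R(V)=|V(Y_t)|^2+4R_1+4R_2$, where
\[
R_1=\ip{V(Y_t)}{\dot Y_t}-\ell'(a)\ip{V(Z)}\xi,
\qquad
R_2=\ell'(a)\ip{V(Z)}\xi\,\one\{S_Z(\ell(a),-\xi)\le U\}.
\]
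The vector $\dot Y_t$ is the parallel transport of $\ell'(a)\xi$ along a geodesic of length $\ell(a)|\xi|$. By \eqref{eq:short}, $|R_1|\le B'\ell(a)\ell'(a)|\xi|^2\le B'|\xi|^2$. Summing over the possible last segments gives
\[
\bbE R_1^2\le B'^2d(d+2)\,\bbE N_t\le Cd^2B'^2 .
\]
Similarly, \eqref{eq:kill}, \eqref{eq:short} and Lemma~\ref{lem:young} give
\[
\bbE R_2^2\le\bbE\sum_{k:\tau_k<t}\frac{\ell'(a_k)^2\ell(a_k)}{\sqrt h}\,\ip{V(Z_k)}{\xi_k}^2\Big(1+\frac{|\xi_k|^2}d\Big)
\le\frac{CB^2I(t)}{\sqrt h}\le\frac{C\sqrt d\,B^2}t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
A terminal round either advances time by $h$ or ends the run, so there are at most $\lceil t/h\rceil$ of them. By Lemma~\ref{lem:round}, the expected numbers of rounds and of proposals are at most $6\lceil t/h\rceil$ and $24\lceil t/h\rceil$. Let $x_k$ and $a_k$ be the position and remaining time after $k$ rounds. By the same lemma, $P_{a_k}\varphi(x_k)$ is a bounded martingale for $\varphi\in C_c^\infty(\cM)$. It ends at $\varphi(Y_t)$, so $Y_t$ has the law of $X_t$.

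Now let $t\le h$, so that the first terminal round ends the run. Suppose this round starts at $x$ with remaining time $a$ and accepts $v$. Put $G_a=G(\ell(a),|\cdot|)$ and $c=G(\ell(a),b)$, and return
\[
W=\frac{G_a(v)}{G_a(v)-c}\cdot\frac{\ell'(a)}{\ell(a)}\cdot(\rmd\exp_x)_v(v).
\]
Here $(\rmd\exp_x)_v(v)$ is the final velocity of the geodesic, which we regard as part of the evaluation of $\exp_xv$. The vector $W$ is the image under $\rmd\exp_x$ of $-\frac12\nabla\log(G_a-c)$.

Given $(x,a)$, the terminal outcome has sub-probability law $(G_a-c)\,\nu$ on $\mathcal B$. Hence $\bbE[|W|;\text{terminal}\mid x,a]\le\sqrt d\,\ell'(a)$. Since $G_a-c$ vanishes on $\partial\mathcal B$, the divergence theorem gives
\[
\bbE\big[\ip{V(Y_t)}W;\text{terminal}\mid x,a\big]=\tfrac12\,\bbE\big[\dv_\mu V(Y_t);\text{terminal}\mid x,a\big]
\]
for every smooth vector field $V$ with compact support.

It remains to justify summing over rounds. On the nonterminal outcomes, $\lambda$ has a density bounded uniformly in $x$ and $a$. For type 2 this follows from \eqref{eq:hazard}. For types 3 and 4 it holds because $b/\chi$ has a bounded density. By \eqref{eq:short}, the duration of a nonterminal round has density at most $C_t s^{-1/2}$. As in the proof of Lemma~\ref{lem:young}, $\bbE\sum_{k:a_k>0}a_k^{-1/2}<\infty$, and so $\bbE|W|<\infty$. Summing gives $\bbE\ip{V(Y_t)}W=\frac12\bbE\,\dv_\mu V(Y_t)$. This implies \eqref{eq:tweedie}, as in the proof of Theorem~\ref{thm:score}(a).
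\end{proof}

\end{document}
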